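# Instance-optimal detection and localization of change points in network sequences of vanishing total degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study offline change point detection for $T$ networks on $n$ nodes with average degree of order $d$, when $Td$ is so small that most nodes have no edge in any snapshot. In the minimax sense, detection is then impossible. We ask which individual change points can still be detected. For networks generated by arbitrary kernels bounded above and below, we show that an explicit sum over edge-coloured trees governs both detection and localization. A tree-counting algorithm that does not know the kernels achieves, at a constant multiple of the density, whatever a procedure tailored to the true kernels can achieve. No such algorithm exists when $Td\to\infty$, however slowly. For fixed kernels and segments of comparable length, each change point has an order $r\in\{1,2,\dots,\infty\}$, and every order occurs. As $Td\to0$, a change point is detectable exactly when $n(Td)^r\to\infty$, and its optimal localization error is of order $T/(n(Td)^r)$.

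## 1. Introduction

Contacts, messages and transactions are often recorded as a time series of networks, and a basic task is to find the times at which the generating mechanism changed. When the population is large and the record is short, the data may contain many edges although a typical node has none. This paper concerns the offline problem for such data.

Bhattacharyya, Chatterjee and Mukherjee [3] study arbitrarily sparse sequences with $d=n\max P^{(t)}_{uv}$ and segments of length at least $\kappa$. They identify $\sqrt{d/\kappa}$ as the minimax threshold for the spectral norm of a change. That norm is at most $d$, so no change reaches the threshold when $\kappa d\to0$. Ghoshdastidar et al. [8, Theorem 5.1] prove the corresponding impossibility for two-sample testing. The guarantees of Wang, Yu and Rinaldo [14] assume $d\ge\log n$, and those of Enikeeva and Klopp [7] require $\kappa d\gtrsim\log n$.

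These impossibility results describe the worst change. A doubling of the edge density is visible as soon as the total number of edges is large. So it remains to determine which change points are detectable in very sparse sequences, and whether one algorithm can find all of them.

Several earlier ideas enter our answer.

- Comparing one procedure with the best procedure for each instance is the benchmark of competitive distribution testing [1].
- Tree counts have been used to detect dense subgraphs [13] and network correlation [12]. Stars and short cycles are studied in [2, 15] as optimal constant-degree tests against a dense Erdős–Rényi null.
- Tree homomorphism counts characterize equivalence under colour refinement, for graphs [5, 6] and for graphons [9]. This equivalence also characterizes equality in law of the associated branching processes [11].

The last results are the closest in structure to ours, but they are qualitative. We need finite-sample bounds that hold against all tests, uniformly over inhomogeneous kernels that may vary with $n$.

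### 1.1. Problem Description

Each node has an unobserved label that is constant in time. Edge probabilities are $d/n$ times a kernel of the labels, and the kernel is piecewise constant in time. The *risk* of a test is the sum of its worst type I and type II error probabilities.

Our benchmark is an oracle that knows everything except the labels and one binary fact: whether a given change point has been moved by $h$ steps. Moving it across a whole segment erases it, so this benchmark covers detection as well as localization. We ask when the oracle succeeds, and how much denser the networks must be for an algorithm that knows neither the kernels nor the change points.

### 1.2. Our results

We attach to the $k$-th change point a number $I_k(d)$, defined in (2.1).

- For $Td$ below a constant, detection requires $\kappa I_k$ to be large, where $\kappa$ is the length of the shorter adjacent segment. This is also sufficient, and the optimal localization error is $1/I_k$ (Theorems 3.2 and 3.3). The bounds match up to a constant factor in $d$ for a single change point at any position, and for several change points when the segments have comparable lengths.
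- In these settings one algorithm matches every oracle up to a constant factor in $d$. This is impossible when $Td\to\infty$ (Theorem 3.4).
- For fixed kernels the thresholds form an infinite hierarchy,
$$Td\asymp n^{-1},\ n^{-1/2},\ n^{-1/3},\ \dots$$
The change points outside the hierarchy are those invisible to colour refinement (Theorem 3.6 and Proposition 3.7).
- Detection is not local in time. A change point can be undetectable from the segments around it and yet localizable with the help of a distant segment (Remark 3.8).

### 1.3. Outline of the paper

Section 2 gives the model and the algorithms. Section 3 proves the lower bound and states the main theorems. The remaining proofs are in the Appendix.

## 2. Change Point Detection Methods

### 2.1. Notations

Intervals are sets of integers, and $[n]=\{1,\dots,n\}$. A *kernel* is a bounded symmetric measurable function on $[0,1]^2$. It acts as an integral operator on $L^2[0,1]$, whose inner product is $\langle\cdot,\cdot\rangle$. We put $(f\otimes g)(x,y)=f(x)g(y)$. Let $\omega_0=1$, and let $\omega_1,\omega_2,\dots$ be the Rademacher functions, which are independent uniform signs on $[0,1]$.

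The letters $F,G$ denote finite rooted trees in which the children of each vertex are ordered. We write $|F|$ for the number of edges and $F!=\prod_v c_v!$, where $c_v$ is the number of children of $v$. By the Catalan formula there are at most $4^m$ such trees with $m$ edges, and at most $4^m$ pairs with $|F|+|G|=m$.

### 2.2. Network Data and Model

Fix $\beta\in(0,1/2)$, and let $n\ge4$ and $0<d\le n$. Let $0=\tau_0<\dots<\tau_{K+1}=T$ and $\ell_j=\tau_j-\tau_{j-1}$. Let $Q_1,\dots,Q_{K+1}$ be kernels with values in $[\beta,1-\beta]$ such that $D_k:=Q_{k+1}-Q_k\neq0$. Put $W_t=Q_j$ for $t\in(\tau_{j-1},\tau_j]$, and $W=(W_t)_{t\in[T]}$.

**Definition 2.1.** Under $\mathbb P_{W,d}$, the labels $\xi_1,\dots,\xi_n$ are independent and uniform on $[0,1]$. Given the labels, the entries
$$A^{(t)}_{uv}\sim\mathrm{Ber}\Big(\frac dn\,W_t(\xi_u,\xi_v)\Big),\qquad u<v,\ t\in[T],$$
of the symmetric adjacency matrices are independent. Only these matrices are observed.

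Given the labels, this is the model of [3]. We assume no smoothness or rank condition, and everything except $\beta$ may depend on $n$.

The *cushion* is $\mathfrak g=\min_j\ell_j$. Put $\mathfrak g_k=\min(\ell_k,\ell_{k+1})$. For an integer $h$ with $1\le|h|\le\mathfrak g_k$, let $W^{k,h}$ be the sequence with $\tau_k$ moved to $\tau_k+h$. One of the choices $h=\pm\mathfrak g_k$ erases a segment, and we denote the result by $W^{-k}$. It has no change at $\tau_k$ and no new change point. It is constant if $K=1$.

Now colour the edges of a tree $F$ by segment indices $j(e)\in[K+1]$, and put $\ell^F=\prod_e\ell_{j(e)}$. Set $f_F=1$ for the one-vertex tree. If the root of $F$ is joined to subtrees $F_1,\dots,F_c$ by edges of colours $j_1,\dots,j_c$, set $f_F=\prod_i(Q_{j_i}f_{F_i})$.

**Definition 2.2.** The *tree information* of $\tau_k$ is
$$I_k(d)=nd\sum_{F,G}\frac{d^{|F|+|G|}\,\ell^F\ell^G}{F!\,G!}\,\langle f_F,D_kf_G\rangle^2,\tag{2.1}$$
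where the sum is over pairs of coloured trees.

Two properties are immediate:
$$I_k(Cd)\ge C\,I_k(d)\quad\text{for }C\ge1,\tag{2.2}$$
$$\text{the terms with }|F|+|G|=m\text{ contribute at most }nd\,(4Td)^m.\tag{2.3}$$

For $Td<1/4$ there is also a closed form. Let $\Sigma=\sum_F d^{|F|}\ell^F\,(f_F\otimes f_F)/F!$. Decomposing trees at the root gives
$$\Sigma(x,y)=\exp\Big(d\sum_{t}(W_t\Sigma W_t)(x,y)\Big),\qquad I_k(d)=nd\,\operatorname{tr}(D_k\Sigma D_k\Sigma).$$

### 2.3. Multiple change-point detection and localization

We score each snapshot by how its edges attach to the rest of the record. Let $\mathcal B$ be a list of $N$ subintervals of $[T]$, called *windows*, and write $A^B=\sum_{t\in B}A^{(t)}$.

A *pattern* $\pi$ is a pair $(F,G)$ with $|F|+|G|\le\log_2n$, together with a window $B(e)\in\mathcal B$ for each edge. Let $S_\pi$ be the tree obtained by joining the two roots with a new edge $e_0$. Define
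$$X_\pi(t)=\sum_{\varphi}A^{(t)}_{\varphi(e_0)}\prod_{e\ne e_0}A^{B(e)}_{\varphi(e)},\qquad \sigma_\pi^2=32\,nd\,F!\,G!\prod_{e\neq e_0}\big(256\,Nd\,|B(e)|\big),$$
where $\varphi$ runs over the injections from the vertices of $S_\pi$ into $[n]$.

The *score* at time $t$ is the vector $Y_t=(X_\pi(t)/\sigma_\pi)_\pi$. We write $\bar Y_J$ for its average over an interval $J$, and $\|\cdot\|$ for the Euclidean norm.

Both algorithms take as input $d$, a level $\alpha\in(0,1)$ and, as in [3], an integer cushion parameter $\kappa$. They share a subroutine, in which $w$ is a power of two and $z$ is a multiple of $w$.

> **Bisect$(z,w,y_-,y_+)$.**
>
> 1. Call $J=(p,q]\subset[T]$ *early* if $\|\bar Y_J-y_-\|\le\|\bar Y_J-y_+\|$, and *late* otherwise. Intervals with $q\le0$ are early, and those with $q>T$ are late.
> 2. For $b=w/2,w/4,\dots,1$: if $(z-b,z]$ is late, replace $z$ by $z-b$; otherwise, if $(z,z+b]$ is early, replace $z$ by $z+b$.
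> 3. Return $z$.

> **Algorithm 1 (any number of change points).**
>
> 1. Let $w$ be the largest power of two not exceeding $\max(1,\kappa/4)$. Use the windows $B_i=((i-1)w,iw]$ for $i\le N=\lfloor T/w\rfloor$. Put $\theta^2=N/(\alpha w)$.
> 2. Flag $i\in[N-1]$ if $\|\bar Y_{B_{i+1}}-\bar Y_{B_i}\|>2\theta$.
> 3. If $w=1$, return all flagged $i$. Otherwise return Bisect$(iw,w,\bar Y_{B_{i-1}},\bar Y_{B_{i+2}})$ for each flagged $i\in[2,N-2]$ such that $i-1$ is not flagged.

> **Algorithm 2 (at most one change point, possibly near an end).**
>
> 1. Use four windows: the first and last $\kappa$ times, and the first and last $\lfloor T/2\rfloor$ times. Put $\theta^2=2/(\alpha\kappa)$.
> 2. Let $y_-=\bar Y_{(0,\kappa]}$ and $y_+=\bar Y_{(T-\kappa,T]}$.
> 3. If $\|y_+-y_-\|>2\theta$, return Bisect$(0,2^{\lceil\log_2T\rceil},y_-,y_+)$. Otherwise return nothing.

Only trees present in the data contribute to the scores, and patterns that differ only in the ordering of children have equal scores. If $Td\le1/2$, then with high probability every component of the aggregated multigraph has $O(\log n)$ edges. Listing its subtrees then takes polynomial time.

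## 3. Theory

Throughout, $C_1=384/\beta$ and $c_0=10^{-8}$. We have not optimized these constants.

### 3.1. Lower Bound

**Lemma 3.1 (Divergence bound).** *If $C_1Td\le1/8$ and $1\le|h|\le\mathfrak g_k$, then*
$$\mathrm{KL}\big(\mathbb P_{W,d}\,\big\|\,\mathbb P_{W^{k,h},d}\big)\le|h|\,I_k(C_1d)+(C_1Td)^2.$$

*Proof.* Write $W'=W^{k,h}$ and $\lambda=Td$. Let $J$ be the set of $|h|$ times at which $W'$ differs from $W$. On $J$ the difference is $\pm D_k$.

*Step 1: decoupling.* We generate the data in two stages, as in a labelled block model [10]. First, put each time-stamped edge $e=(\{u,v\},t)$ in a multigraph $H$ independently with probability $d/n$. Then, for $e\in H$, draw $y_e\sim\mathrm{Ber}(W_t(\xi_u,\xi_v))$. The observed edges are those with $y_e=1$.

The multigraph $H$ is independent of the labels and has the same law under $W$ and $W'$. Given $H$, the restrictions of $y$ to the components $\Gamma$ of $H$ are independent. Denote their laws under the two sequences by $p_\Gamma$ and $p'_\Gamma$. Revealing $H$ can only increase the divergence, so
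$$\mathrm{KL}\le\mathbb E\sum_\Gamma\mathrm{KL}(p_\Gamma\|p'_\Gamma).$$

*Step 2: components that are not trees.* For these we also reveal the labels. Each edge with time in $J$ then contributes at most $1/(\beta(1-\beta))\le2/\beta$, and other edges contribute nothing.

Every edge of such a component lies in a connected sub-multigraph with $m\ge2$ vertices and $m$ edges, that is, a tree plus one edge. By Cayley's formula, the total expected contribution is at most
$$\frac2\beta\sum_{m\ge2}\binom nm m^{m-2}\,m^2\,m\Big(\frac{\lambda}{n}\Big)^m\le\frac2\beta\sum_{m\ge2}m(\mathrm e\lambda)^m\le(C_1\lambda)^2.$$

*Step 3: one tree component.* A *marked tree* $S$ consists of

- a tree of time-stamped edges on a subset of $[n]$;
- a distinguished oriented edge with time in $J$;
- for every other edge, a choice between $W_t$ and $W'_t$, where $t$ is the time of that edge.

Each choice determines a segment index, and hence a colour. Removing the distinguished edge leaves two coloured rooted trees $F$ and $G$. Put $\nu(S)=\langle f_F,D_kf_G\rangle$, which does not depend on how children are ordered.

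Let $\Gamma$ be a tree with $m$ edges. Then $p_\Gamma(y)$ is the integral over the labels of a product of $m$ factors, each equal to $W_t$ or $1-W_t$. Telescope the difference of the two products, and expand every factor $1-W_t$ or $1-W'_t$. This writes $p_\Gamma(y)-p'_\Gamma(y)$ as a signed sum of at most $m2^{m-1}\le4^m$ integrals.

In each integral, one edge with time in $J$ carries $D_k$, and every other edge carries $1$, $W_t$ or $W'_t$. After deleting the edges that carry $1$, the integral factors over the remaining pieces. One factor is $\nu(S)$ for a marked tree $S\subset\Gamma$, and the others lie in $[0,1]$. Since $p'_\Gamma(y)\ge\beta^m$, we get, with $a=32/\beta$,
$$\mathrm{KL}(p_\Gamma\|p'_\Gamma)\le\sum_{y\in\{0,1\}^m}\frac{(p_\Gamma(y)-p'_\Gamma(y))^2}{p'_\Gamma(y)}\le a^m\sum_{S\subset\Gamma}\nu(S)^2.$$

*Step 4: summation.* A given tree with $m$ edges is a component of $H$ with probability at most $(d/n)^m$. Fix a marked tree $S$ with $s$ edges. Every tree $\Gamma\supset S$ arises by attaching a rooted tree at each of the $s+1$ vertices of $S$, and there are at most $(4nT)^j$ attachments with $j$ edges. Since $4a\lambda\le1/2$,
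$$\sum_{\Gamma\supset S}\Big(\frac{ad}n\Big)^{|\Gamma|}\le\Big(\frac{ad}n\Big)^s\Big(\sum_{j\ge0}(4a\lambda)^j\Big)^{s+1}\le\Big(\frac{4ad}n\Big)^s.$$

Each marked tree can be ordered in exactly $F!\,G!$ ways. Given the ordered coloured pair $(F,G)$, with $s=|F|+|G|+1$, there are at most $n^{s+1}$ choices of nodes and $|h|$ times for the distinguished edge. For an edge of colour $j$, there are at most $3\ell_j$ choices of a time and a sequence, because $|h|\le\mathfrak g_k$. The tree components therefore contribute at most
$$\sum_{F,G}\frac{n\,|h|\,3^{s-1}(4ad)^s\,\ell^F\ell^G}{F!\,G!}\langle f_F,D_kf_G\rangle^2\le|h|\,I_k(12ad).$$
Since $12a=C_1$, the lemma follows. ∎

### 3.2. Multiple Change Points

The upper bounds hold in either of two settings.

- **(S1)** Algorithm 1 is used, $\kappa\le\mathfrak g$ and $\kappa d\le1$. Put $d_*=c_0\kappa d/T$.
- **(S2)** Algorithm 2 is used, $\kappa\le T/2$ and $Td\le1$. Either $K=0$, or $K=1$ and $\kappa\le\mathfrak g\le3\kappa$. Put $d_*=c_0d$.

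**Theorem 3.2 (Detectability).**

1. *(Lower bound) Suppose $C_1Td\le1/8$, and let $\varepsilon=\mathfrak g_kI_k(C_1d)+(C_1Td)^2$. Every test of $W^{-k}$ against $W$ has risk at least $\max\{\tfrac12\mathrm e^{-\varepsilon},\,1-\sqrt{\varepsilon/2}\}$.*
2. *(Upper bound) In (S1) or (S2) there is an event $\mathcal G$ of probability at least $1-\alpha$ on which the outputs are matched to distinct change points, within distance $\kappa/2$ in (S1). In particular, on $\mathcal G$ there is no output if $K=0$. Moreover, on $\mathcal G$ every $\tau_k$ with*
$$\kappa\,I_k(d_*)\ge1/\alpha\tag{3.1}$$
*is matched to an output $\hat\tau_k$.*

**Theorem 3.3 (Localizability).**

1. *(Lower bound) Suppose $C_1Td\le1/8$, $1\le|h|\le\mathfrak g_k$ and $|h|\,I_k(C_1d)\le1$. Every test of $W$ against $W^{k,h}$ has risk greater than $1/6$. If $|h|<\mathfrak g_k$, then under one of these two sequences any given estimator of the $k$-th change point errs by at least $|h|/2$ with probability at least $1/12$.*
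2. *(Upper bound) In (S1) or (S2), if (3.1) holds, then for all $h>0$,*
$$\mathbb P_{W,d}\big(\mathcal G\cap\{|\hat\tau_k-\tau_k|\ge h\}\big)\le\frac1{h\,I_k(d_*)}.$$

*Proof of Theorems 3.2 and 3.3.* By the Bretagnolle–Huber inequality [4] and Pinsker's inequality, a test between two laws has risk at least $\max\{\frac12\mathrm e^{-\mathrm{KL}},1-\sqrt{\mathrm{KL}/2}\}$. The testing bounds follow from Lemma 3.1, since $\frac12\mathrm e^{-65/64}>1/6$. An estimator gives a test by choosing the nearer of the two locations. The upper bounds are proved in Appendix A. ∎

**Theorem 3.4 (Instance optimality).** *Fix $\alpha\in(0,1)$.*

1. *(Small total degree) Let $R\ge1$ and $M=C_1R^2/(c_0\alpha)$. Suppose $MTd\le1$, $T/R\le\kappa\le\mathfrak g$ and $1\le|h|\le\mathfrak g_k$. Suppose some test of $W$ against $W^{k,h}$ has risk at most $1/6$ at density $d$. Then, at density $Md$, Algorithm 1 returns $\hat\tau_k$ with $|\hat\tau_k-\tau_k|<|h|$ with probability at least $1-2\alpha$.*

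   *If $K=1$ and $\kappa\le\mathfrak g\le3\kappa$, the same holds for Algorithm 2 with $R=3$, without the condition $\kappa\ge T/R$.*

2. *(Diverging total degree) Let $\beta\le1/8$, $T\ge3$, $n\to\infty$, $Td\to\infty$ and $d=o(n)$. For every fixed $M\ge1$ and all large $n$, there are sequences $W^1,\dots,W^q$, each with a single change at $\lfloor T/3\rfloor$, with the following properties. At density $d$, each $W^j$ can be tested against "no change" with risk at most $\alpha$. At density $Md$, every test of "no change" against $\{W^1,\dots,W^q\}$ has risk at least $1-\alpha$.*

*Proof.* For part 1, note that $C_1Td\le1/8$, so Theorem 3.3(1) gives $|h|I_k(C_1d)>1$. At density $Md$ we have $d_*\ge(R/\alpha)C_1d$. By (2.2), and because $|h|\le R\kappa$,
$$I_k(d_*)\ge\frac R{\alpha|h|}\ge\frac1{\alpha\kappa}.$$
The two upper bounds now give the claim. Part 2 is proved in Appendix B. ∎

**Remark 3.5.** The upper bounds use only $0\le W_t\le1$. Supplying the algorithms with $d'\in[d,Cd]$ in place of $d$ amounts to multiplying the kernels by $d/d'$. If $d'$ satisfies the density condition of (S1) or (S2), the guarantees thus hold with $d_*/C$ in place of $d_*$. So only the order of $d$ needs to be known.

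We do not claim that the dependence on $R$ is sharp. Instance optimality also remains open when $Td$ is bounded but not small, and for kernels that are not bounded away from zero.

### 3.3. Fixed Kernels

Define the *order* of $\tau_k$ by
$$r_k=1+\min\{|F|+|G|:\langle f_F,D_kf_G\rangle\ne0\}\in\{1,2,\dots,\infty\}.$$
Order one means that the edge density changes. If the edge density is preserved but the degree function changes, the order is two. Higher orders are changes that preserve the degree function.

**Theorem 3.6 (Hierarchy of thresholds).** *Fix the kernels, $R$ and $\alpha$. Let $n\to\infty$, $Td\to0$ and $T/R\le\kappa\le\mathfrak g$. Put $E_n=n(Td)^{r_k}$, with $E_n=0$ if $r_k=\infty$.*

1. *If $E_n\to0$, every test of $W^{-k}$ against $W$ has risk at least $1-o(1)$. If $E_n$ is bounded, the risk is bounded away from zero.*
2. *If $E_n\to\infty$, then for large $n$, Algorithm 1 finds $\tau_k$ to within $O(T/E_n)$ with probability at least $1-2\alpha$.*
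3. *This rate is optimal: for some $c>0$, the conclusions of Theorem 3.3(1) hold for all integers $1\le h\le\min(cT/E_n,\mathfrak g_k)$ and large $n$.*

*Proof.* For each fixed $C>0$ we have $T\,I_k(Cd)\asymp E_n$. The upper bound follows by summing (2.3) over $m\ge r_k-1$. For the lower bound, keep one nonzero term with $m=r_k-1$ and use $\ell_j\ge T/R$. Now apply Theorems 3.2 and 3.3. ∎

Let $\mathcal A$ be the smallest algebra of functions that contains the constants and is mapped into itself by every $Q_j$. For block models, $\mathcal A$ consists of the functions that are constant on the cells of the coarsest partition equitable for all the $Q_j$. This is the partition computed by colour refinement. Part 1 below adapts the tree functions of [9].

**Proposition 3.7.**

1. *$r_k=\infty$ if and only if $D_kf=0$ for all $f\in\mathcal A$.*
2. *Every order occurs for a single change between two block models with values in $[1/4,3/4]$.*

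*Proof.* 1. Multiplying two functions $f_F$ corresponds to merging roots, and applying $Q_j$ corresponds to adding an edge above the root. Hence $\mathcal A$ is the span of the $f_F$. Also $D_k\mathcal A\subset\mathcal A$. If $r_k=\infty$ and $f\in\mathcal A$, then $D_kf$ is orthogonal to $\mathcal A$, and hence to itself. The converse is immediate.

2. Given $r<\infty$, put $a=\lfloor(r-1)/2\rfloor$, $b=\lceil(r-1)/2\rceil$ and $\eta=1/(8a+8)$. With $V_{ij}=\omega_i\otimes\omega_j+\omega_j\otimes\omega_i$, take
$$Q_1=\tfrac12+\eta\sum_{0\le i<a}V_{i,i+1},\qquad Q_2=Q_1+\eta V_{ab}.$$
Both kernels map any function of $\omega_1,\dots,\omega_m$ into the span of $\omega_0,\dots,\omega_{m+1}$. By induction, $f_F$ is a function of $\omega_1,\dots,\omega_{|F|}$, so $\langle f_F,\omega_i\rangle=0$ for $i>|F|$. Thus $\langle f_F,D_1f_G\rangle=0$ unless $|F|+|G|\ge a+b=r-1$.

On the other hand, $\langle Q_2^i1,\omega_i\rangle=\eta^i$ for $i\le b$. Paths of colour $2$ and lengths $a$ and $b$ therefore give a nonzero value, and the order is $r$.

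For $r=\infty$, take $Q_1=\frac12$ and $Q_2=\frac12+\frac14\omega_1\otimes\omega_1$. Then $\mathcal A$ consists of the constants, and $D_11=0$. ∎

**Remark 3.8 (Detection is not local).** Take four segments of equal length, with
$$Q_1=Q_3=\tfrac12,\qquad Q_2=\tfrac12+\tfrac14\,\omega_1\otimes\omega_1,\qquad Q_4=\tfrac12+\tfrac18V_{01}.$$
In the first three segments alone, $r_1=\infty$. As $Td\to0$, that part of the record is asymptotically indistinguishable from a constant sequence.

In the full record, $f=Q_41=\frac12+\frac18\omega_1$ satisfies $\langle f,D_1f\rangle\ne0$, while $D_11=0$. Hence $r_1=3$, and $\tau_1$ can be localized to within $o(T)$ once $Td\gg n^{-1/3}$. The degrees in the last segment partly reveal the labels that the first change acts on. A method that examines only a window around $\tau_1$ cannot use this information.

## Appendix A. Proof of the upper bounds

**Lemma A.1 (Noise).** *Suppose $d|B|\le1$ for all windows. For every interval $J\subset[T]$ with $d|J|\le1$,*
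$$\mathbb E\|\bar Y_J-\mathbb E\bar Y_J\|^2\le1/|J|.$$

*Proof.* Fix a pattern with $m=|F|+|G|$. Put $S=S_\pi$, $s=m+1$, $B(e_0)=J$ and $p_e=d|B(e)|/n\le1/n$. Then
$$\sum_{t\in J}X_\pi(t)=\sum_\varphi Z_\varphi,\qquad Z_\varphi=\prod_eA^{B(e)}_{\varphi(e)}\ge0.$$
If $\varphi$ and $\psi$ have disjoint images, then $Z_\varphi$ and $Z_\psi$ are independent.

Otherwise, let $U$ be the set of edges $e$ such that the node pair $\psi(e)$ is not an edge of $\varphi(S)$. Given the labels, distinct node pairs are independent. A shared pair $\varphi(e)=\psi(e')$ contributes at most $p_e+p_ep_{e'}\le2p_e$ to the conditional expectation of $Z_\varphi Z_\psi$. Therefore
$$\operatorname{Cov}(Z_\varphi,Z_\psi)\le\mathbb EZ_\varphi Z_\psi\le2^sn^{-|U|}\prod_ep_e.$$

Given $\varphi$ and $U$, we encode $\psi$ by three pieces of data:

- a vertex $v_0$ with $\psi(v_0)\in\varphi(S)$, together with its image: at most $(s+1)^2$ choices;
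- for each edge of $U$, the image of its endpoint farther from $v_0$: at most $n^{|U|}$ choices;
- an ordering of the neighbours of each vertex of $\varphi(S)$: $\prod_v\deg(v)!$ choices.

To decode, proceed away from $v_0$. At a vertex $v$, take the children joined to $v$ by edges outside $U$, in a fixed order, and send them to the first neighbours of $\psi(v)$. Since $\psi$ is injective, each ordering is consulted at most once. So every $\psi$ has an encoding.

There are at most $n^{s+1}$ choices of $\varphi$ and $2^s$ choices of $U$. Also $(s+1)^2\le4^s$, and $\prod_v\deg(v)!=\prod_v(c_v+1)!\le2^mF!\,G!$. Hence
$$\operatorname{Var}\sum_{t\in J}X_\pi(t)\le n\,16^{m+1}2^mF!\,G!\prod_{e}d|B(e)|=\frac{|J|\,\sigma_\pi^2}{2(8N)^m}.$$
There are at most $(4N)^m$ patterns of size $m$. Dividing by $|J|^2\sigma_\pi^2$ and summing over patterns proves the lemma. ∎

**Lemma A.2 (Signal).** *The mean $\mathbb EY_t$ is constant on each segment. Let $\Delta_k$ be its jump at $\tau_k$, and put $x=d/(6000N)$. Suppose that $d|B|\le1$ for all windows, and that for each $j$ the windows inside segment $j$ have total length at least $\ell_j/3$. If $T\,I_k(x)\ge1$, then*
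$$\|\Delta_k\|^2\ge N\,I_k(x).$$

*Proof.* An injection sends distinct edges to distinct node pairs. So for a pattern of size $m$,
$$\mathbb EX_\pi(t)=(n)_{m+2}\Big(\frac dn\Big)^{m+1}\Big(\prod_{e\ne e_0}|B(e)|\Big)\langle f_F,W_tf_G\rangle.$$
Here $(n)_j$ is the falling factorial, and $f_F,f_G$ are computed with the average kernel of each window. This depends on $t$ only through $W_t$, which proves the first claim.

Keep only the patterns in which every window lies inside a segment, and colour each edge by that segment. We have $m+2\le n$, so $(n)_{m+2}\ge(n/\mathrm e)^{m+2}$. Each such pattern contributes to $\|\Delta_k\|^2$ at least
$$\frac{nd}{32\mathrm e^4}\,\frac{\langle f_F,D_kf_G\rangle^2}{F!\,G!}\prod_{e\ne e_0}\frac{d\,|B(e)|}{256\,\mathrm e^2N}.$$
Sum over the windows, and use $768\,\mathrm e^2\le6000$ and $d/(32\mathrm e^4)\ge2Nx$. This shows that $\|\Delta_k\|^2$ is at least $2N$ times the part of $I_k(x)$ with $m\le\log_2n$.

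The hypotheses give $T\le3N/d$, so $Tx\le1/2000$. By (2.3), the omitted part is at most
$$nx\sum_{m>\log_2n}2^{-m}\le2x\le\frac1{2T}\le\frac12I_k(x).$$
This proves the lemma. ∎

*Proof of Theorem 3.2(2).* We first check the hypotheses on the windows. In (S1) we have $\kappa/8<w\le\kappa$ and $N\le8T/\kappa$, and the windows inside segment $j$ cover at least $\ell_j-2(w-1)\ge\ell_j/2$ times. In (S2) with $K=1$, the shorter segment contains a window of length $\kappa\ge\mathfrak g/3$, and the longer one contains a window of length $\lfloor T/2\rfloor\ge T/3$.

In both settings $d|B|\le1$ and $x\ge512\,d_*$. Under (3.1), Lemma A.2 and (2.2) therefore give
$$\|\Delta_k\|^2\ge512\,N\,I_k(d_*)>64\,\theta^2.\tag{A.1}$$

Let $\mathcal G$ be the event that $\|\bar Y_B-\mathbb E\bar Y_B\|\le\theta$ for all $N$ windows in (S1), or for the two windows of length $\kappa$ in (S2). By Lemma A.1 and Chebyshev's inequality, $\mathbb P(\mathcal G)\ge1-\alpha$. In (S2), and in (S1) with $w=1$, the claims follow at once.

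Now let $w\ge2$ in (S1), so that every segment has length at least $4w$. Work on $\mathcal G$. If $i$ is flagged, then $B_i\cup B_{i+1}$ meets two segments, so $|iw-\tau_k|<w$ for a unique $k$. In particular $2\le i\le N-2$.

Each change point has at most two flags, and they are consecutive. Flags of different change points are not consecutive. So each change point with a flag yields exactly one output. Bisect moves its starting point by less than $w$, so this output is within $2w\le\kappa/2$ of the change point.

Finally, suppose (3.1) holds, and let $i=\lceil\tau_k/w\rceil$. The windows $B_{i-1}$ and $B_{i+1}$ lie in segments $k$ and $k+1$. By (A.1), $\|\bar Y_{B_{i+1}}-\bar Y_{B_{i-1}}\|>6\theta$. Hence $i-1$ or $i$ is flagged, and this flag belongs to $\tau_k$. ∎

*Proof of Theorem 3.3(2).* Write $\tau=\tau_k$ and $\Delta=\Delta_k$. Since the error is an integer, we may assume $h\ge1$. On $\mathcal G$, Bisect starts with $|z-\tau|<w$. Its reference vectors are averages over windows in segments $k$ and $k+1$, so they lie within $\theta<\|\Delta\|/8$ of the two segment means.

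For a power of two $b<w$, let $\mathcal J_b$ consist of the intervals $(z-b,z]$ and $(z,z+b]$ with $z\in2b\mathbb Z$ and $|z-\tau|<2b$. This is a deterministic family of at most four intervals. Those contained in $[T]$ lie in the union of segments $k$ and $k+1$. Call $b$ *good* if each of them satisfies $\|\bar Y_J-\mathbb E\bar Y_J\|<\|\Delta\|/4$. By Lemma A.1,
$$\mathbb P(b\text{ is not good})\le\frac{64}{b\|\Delta\|^2}.$$

Suppose $\mathcal G$ holds and $b$ is good. Then $(p,q]\in\mathcal J_b$ is early if $q\le\tau$, and late if $p\ge\tau$. Equivalently, "late" implies $\tau<q$, and "early" implies $\tau>p$. These implications also hold for the intervals classified by convention.

Suppose further that $|z-\tau|<2b$ before step $b$. The three possible outcomes of that step imply, respectively, $\tau<z$, $\tau>z$ and $|z-\tau|<b$. In each case the updated $z$ satisfies $|z-\tau|<b$.

Let $b_0$ be the largest power of two with $2b_0-1\le h$, so that $b_0>h/4$. The steps with $b<b_0$ move $z$ by at most $b_0-1$ in total. Hence, if all $b\in[b_0,w)$ are good, the final error is at most $2b_0-2<h$. By (A.1),
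$$\mathbb P\big(\mathcal G\cap\{|\hat\tau_k-\tau|\ge h\}\big)\le\frac{128}{b_0\|\Delta\|^2}\le\frac{512}{h\|\Delta\|^2}\le\frac1{h\,I_k(d_*)}.$$
This proves the bound. ∎

## Appendix B. Proof of Theorem 3.4(2)

Put $\kappa=\lfloor T/3\rfloor$, $\rho=Md/n$, $L=400/\alpha$ and $\delta^2=L/(n\kappa d)$. Let $Q(x,y)=(1+x+y)/4$. Define $W^j_t=Q$ for $t>\kappa$, and
$$W^j_t=Q+\delta\sqrt{Q(1-\rho Q)}\;(\omega_j\otimes\omega_j)\qquad\text{for }t\le\kappa,$$
with all operations pointwise. Since $\delta\to0$ and $\rho\to0$, these kernels take values in $[1/8,7/8]$ for large $n$. The number $q$ of sequences will depend only on $M$ and $\alpha$.

*Each alternative is detectable at density $d$.* Divide the total degree of node $u$ over the times $t>2\kappa$ by $(T-2\kappa)d$. Since $n\to\infty$ and $Td\to\infty$, under $W^j$ this ratio equals $3/8+\xi_u/4+o_P(1)$. Inverting and truncating to $[0,1]$ gives estimates $\hat\xi_u=\xi_u+o_P(1)$. As $\omega_j$ has finitely many jumps, $s_u:=\omega_j(\hat\xi_u)$ equals $\omega_j(\xi_u)$ for all but $o_P(n)$ nodes. Put
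$$Z=\sum_{u<v}s_us_v\big(A^{(0,\kappa]}_{uv}-A^{(\kappa,2\kappa]}_{uv}\big).$$

Condition on the labels and on the snapshots after time $2\kappa$. Then $Z$ has variance at most $n\kappa d$. Its conditional mean is zero for every constant sequence. Under $W^j$ it is at least
$$\big(\tfrac14-o_P(1)\big)\,n\kappa d\,\delta=\big(\tfrac14-o_P(1)\big)\sqrt{L\,n\kappa d}.$$
By Chebyshev's inequality, the test that rejects when $Z>\sqrt{Ln\kappa d}/10$ has risk at most $200/L+o(1)\le\alpha$.

*No single test works at density $Md$.* Reveal the labels, and let $\Lambda_j$ be the likelihood ratio of $W^j$ to the constant sequence $Q$. With $\epsilon_u=\omega_i(\xi_u)\omega_j(\xi_u)$,
$$\mathbb E_Q[\Lambda_i\Lambda_j]=\mathbb E\prod_{u<v}(1+\rho\delta^2\epsilon_u\epsilon_v)^\kappa\le\mathbb E\exp\Big\{\frac{ML}2\Big(\frac1n\sum_u\epsilon_u\Big)^2\Big\}.$$
The right side is at most $\mathrm e^{ML/2}$. For $i\ne j$ the $\epsilon_u$ are independent uniform signs, so it tends to $1$ by bounded convergence.

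The uniform mixture of the $q$ alternatives therefore has $\chi^2$-divergence at most $\mathrm e^{ML/2}/q+o(1)$ from the null. Every test has risk at least $1-\frac12\sqrt{\chi^2}$. Taking $q\ge\mathrm e^{ML/2}/\alpha^2$ completes the proof. ∎

## References

1. J. Acharya, H. Das, A. Jafarpour, A. Orlitsky and S. Pan. Competitive closeness testing. *COLT*, 2011.
2. K. Bangachev and G. Bresler. Graph quasirandomness for hypothesis testing of stochastic block models. arXiv:2504.17202.
3. S. Bhattacharyya, S. Chatterjee and S. S. Mukherjee. Consistent detection and optimal localization of all detectable change points in piecewise stationary arbitrarily sparse network-sequences. arXiv:2009.02112.
4. J. Bretagnolle and C. Huber. Estimation des densités: risque minimax. *Z. Wahrsch. Verw. Gebiete* 47, 1979.
5. H. Dell, M. Grohe and G. Rattan. Lovász meets Weisfeiler and Leman. *ICALP*, 2018.
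6. Z. Dvořák. On recognizing graphs by numbers of homomorphisms. *J. Graph Theory* 64, 2010.
7. F. Enikeeva and O. Klopp. Change-point detection in dynamic networks with missing links. arXiv:2106.14470.
8. D. Ghoshdastidar, M. Gutzeit, A. Carpentier and U. von Luxburg. Two-sample hypothesis testing for inhomogeneous random graphs. *Ann. Statist.* 48, 2020. arXiv:1707.00833.
9. J. Grebík and I. Rocha. Fractional isomorphism of graphons. *Combinatorica* 42, 2022.
10. S. Heimlicher, M. Lelarge and L. Massoulié. Community detection in the labelled stochastic block model. arXiv:1209.2910.
11. J. Hladký, E. K. Hng and A. M. Limbach. Graphon branching processes and fractional isomorphism. Preprint, 2024.
12. C. Mao, Y. Wu, J. Xu and S. H. Yu. Testing network correlation efficiently via counting trees. arXiv:2110.11816.
13. N. Verzelen and E. Arias-Castro. Community detection in sparse random networks. *Ann. Appl. Probab.* 25, 2015.
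14. D. Wang, Y. Yu and A. Rinaldo. Optimal change point detection and localization in sparse dynamic networks. *Ann. Statist.* 49, 2021.
15. X. Yu, I. Zadik and P. Zhang. Counting stars is constant-degree optimal for detecting any planted subgraph. *COLT*, 2024.
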